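# The cost of multiplicative accuracy in probabilistic inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inference in a graphical model takes time about $M$, the size of the largest table in variable elimination. We ask how much of this time can be saved, up to factors polynomial in the input size, when the log-likelihood is needed only within a factor $1+\epsilon$. For models with arbitrary finite domains and potentials that are at least 1 and involve at most $k$ variables, we give a deterministic algorithm whose exponent of $M$ is arbitrarily close to
$$\alpha=(1+\epsilon)^{-2/(k-1)}.$$
We prove unconditionally that no method which certifies its upper bound by local decompositions has a smaller worst-case exponent. Assuming that satisfiability of shallow circuits requires essentially exhaustive search (NC-SETH), no algorithm of any kind does. For Ising models given with a path decomposition, we lower the exponent to $1-\Omega(\epsilon\log(1/\epsilon))$ for small $\epsilon$. Under the same hypothesis this saving is optimal up to a constant factor.

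## 1 Introduction

Inference in a graphical model is limited in practice by the size of the tables it creates. Dependence on width is unavoidable under complexity assumptions [6], and conditionally tight bounds are known for many exact problems [16, 20].

Many methods therefore give up some accuracy in return for smaller tables. They include mini-buckets [11, 19], approximate decomposition [18] and tree-reweighted bounds [25]. The multiplicative approximation scheme (MAS) of Wexler and Meek [26] replaces intermediate functions by sums of smaller ones, and turns the local errors into a factor $1+\epsilon$ on the log-likelihood. Their experiments show large speedups at $\epsilon=1\%$, but their guarantee concerns only the error. It leaves open what speedup a given error can always buy.

Earlier work answers parts of this question. Cosson and Shah [9] and Romero, Wrochna and Živný [22] obtain multiplicative guarantees by covering a graph with subgraphs of small treewidth. Chalermsook et al. [5] trade width for accuracy for independent sets. Abboud, Rubinstein and Williams [2] obtain fine-grained hardness of approximation from short proofs, and Ron-Zewi and Rothblum [23] construct interactive oracle proofs whose length approaches that of the witness. To our knowledge, the best exponent of $M$ at a given accuracy has not been determined.

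In this paper we determine it for potentials that are at least 1, the setting of [26]. Theorem 1 approaches the exponent $\alpha$ for likelihood, MPE and MAP. Theorem 2 shows that local decompositions cannot certify a better one, even when they are dynamic, overlapping and compounded. Theorem 3 extends the lower bound to all algorithms under NC-SETH. Its main idea is to reveal an encoded witness gradually, *during* an interactive proof, so that a single edge of the model tests both the witness and the proof. Theorems 4 and 5 show that for Ising models on path decompositions the saving in the exponent is $\Theta(\epsilon\log(1/\epsilon))$, again with optimality under NC-SETH.

NC-SETH [1] states that for no $\delta>0$ can satisfiability of $n$-input circuits of polylogarithmic depth be decided in time $(2-\delta)^n$. We do not assume ETH or SETH, against which subexponential 3-SAT algorithms were announced in 2026 [7, 21]. Translating a circuit to 3-SAT costs a variable per gate, and to our knowledge those algorithms do not refute NC-SETH. Our reductions are stated so that they hold regardless.

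## 2 The Exponent of Multiplicative Approximation

Logarithms are in base 2. After the evidence is substituted, a model consists of variables $X_v$ with $q_v\ge2$ values and rational log-potentials $\phi_j=\log\psi_j\ge0$. Its *arity* is the largest number of variables in a potential. Write $\Phi=\sum_j\phi_j$, and let $S$ be the input length with all domains and tables written out. For a set $A$ of maximized variables, with the rest denoted by $H$, put
$$V(\Phi)=\max_a\log\sum_h2^{\Phi(a,h)}.$$
This is the log-likelihood when $A=\emptyset$, the log MPE value when $H=\emptyset$, and the log MAP value in general. As in [26], these quantities refer to the model after its potentials are scaled to be at least 1.

The input includes an elimination order in which $A$ comes last. Let $pa(v)$ be the set of later neighbors of $v$ in the filled-in graph. This set is a clique. The largest table has size
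$$M=\max_v\ q_v\prod_{u\in pa(v)}q_u .$$

**Definition 1 (accuracy)** *An estimate $\tilde V$ has accuracy $\epsilon$ if $V/(1+\epsilon)\le\tilde V\le(1+\epsilon)V$.*

Throughout, $k\ge2$ and $\epsilon>0$ are fixed and $\alpha=(1+\epsilon)^{-2/(k-1)}$. The degree of a polynomial in $S$ may depend on fixed parameters. We ignore rounding, since all our accuracy bounds have slack and $V\ge1$ whenever a sum is present.

**Theorem 1** *For every $\eta>0$, a deterministic algorithm computes $V$ with accuracy $\epsilon$, on all models of arity at most $k$, in time $M^{\alpha+\eta}S^{O(1)}$.*

*Proof:* Choose a dyadic rational $p$ with $\alpha<p<\min(1,\alpha+\eta/2)$, and a constant $C$ such that
$$\lambda:=p^{k-1}\Big(1-\frac{k}{2\eta C}\Big)>(1+\epsilon)^{-2}.$$
Let $\xi_v$ be $(k+1)$-wise independent bits of mean $p$, drawn from a sample space of size $S^{O(k)}$. Call $v$ *kept* if $\xi_v=1$ and
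$$\sum_{u\in pa(v)}\xi_u\log q_u\le(p+\eta/2)\log M+(C+k)\log S.\tag{1}$$
Retain a potential if all its variables, except possibly the first to be eliminated, are kept. Let $\Phi_\xi$ be the sum of the retained potentials.

Each potential is retained with probability at least $\lambda$. To see this, condition on its at most $k-1$ relevant bits being 1. The other bits remain pairwise independent. Each sum in Eq. 1 then has mean at most $p\log M+k\log S$ and variance at most $\log M\log S$. Since $(\frac\eta2\log M+C\log S)^2\ge2\eta C\log M\log S$, Chebyshev's inequality shows that Eq. 1 fails for a given variable with probability at most $1/(2\eta C)$.

Now eliminate the variables of $\Phi_\xi$ in the given order. By induction, the message produced at $v$ depends only on kept members of $pa(v)$. If $u$ is the first of these, the others lie in $pa(u)$. Eq. 1 for $u$ therefore bounds the table at $v$ by $M^{\alpha+\eta}S^{C+k+2}$.

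We can thus compute $\bar V=\mathbb E_\xi V(\Phi_\xi)$ within the stated time. The function $V$ is monotone and convex. Also $V(\lambda\Phi)\ge\lambda V(\Phi)$, because $\sum c_i^\lambda\ge(\sum c_i)^\lambda$. Hence
$$\lambda V(\Phi)\le V(\lambda\Phi)\le V(\mathbb E\,\Phi_\xi)\le\bar V\le V(\Phi).$$
Output $\bar V/\sqrt\lambda$. ■

The final averaging step is that of [9]. The exponent comes from the choice of submodels, in which one variable of each potential need not be kept.

For the lower bounds we construct models with a gap in $\max\Phi$. Since
$$\beta\max\Phi\le V(\beta\Phi)\le\beta\max\Phi+\sum_v\log q_v,\tag{2}$$
scaling by $\beta=S^3$ transfers the gap to the log-likelihood, up to $o(1)$.

### 2.1 Compounded Decompositions

Theorem 1 only deletes potentials. One might expect to do better by decomposing intermediate functions as they appear.

**Definition 2 (local derivation)** *A local derivation starts from the pool of functions $\phi_j$. A step chooses a set $W$ of variables and replaces some functions with scopes in $W$ by other real functions with scopes in $W$ whose sum is pointwise at least as large. When only constants remain, their sum $U$ is the result. The table size of the derivation is the largest number of joint values of any set $W$ used.*

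Summing out a variable is such a step, since $\log\sum_{x_v}2^f\ge f$. So are the steps in the upper bounds of [11, 18, 19]. The bound $\bar V/\lambda<(1+\epsilon)^2V$ of Theorem 1 is also a local derivation: split each $\phi_j$ into copies of weight $\Pr(\xi)/\lambda$, one for each $\xi$ that retains it, and run the eliminations separately.

A run of MAS with nonnegative pieces becomes a local derivation when each function is multiplied by the error factor assigned to it in [26, Section 2.1]. If the run certifies accuracy $\epsilon$, this derivation has $U=(1+\epsilon)\tilde V\le(1+\epsilon)^2V$.

**Theorem 2** *For every $a<\alpha$ there are models of arity $k$, with $M\to\infty$ and $S=M^{o(1)}$, on which every local derivation of table size at most $M^a$ has $U>(1+\epsilon)^2V$.*

*Proof:* Fix a positive $\alpha'$ with $a<\alpha'<\alpha$. For large $T$, put $K=\lceil\alpha'T\rceil$, $\ell=T^2$ and $P=T^3$. Let $\mathbb F$ be a field of size $Q\in[P,2P]$. Let $\mathcal C\subseteq\mathbb F^T$ be a Reed–Solomon code of dimension $K$, so that any $K$ coordinates of a random codeword are independent and uniform. Take Vandermonde vectors $a_1,\dots,a_P\in\mathbb F^\ell$, any $\ell$ of which are independent, and shifts $b_1,\dots,b_P\in\mathbb F^T$.

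The model has *hubs* $y_1,\dots,y_T\in\mathbb F^\ell$ and *leaves* $z_j\in b_j+\mathcal C$. Leaf $j$ *agrees* with hub $i$ if $z_{j,i}=\langle a_j,y_i\rangle$. For each leaf and each $(k-1)$-tuple of hubs, a potential takes the value $1/(PT^{k-1})$ if the leaf agrees with all of them, and 0 otherwise. Eliminating the leaves first gives $M=Q^{T\ell+K}$, while $S=Q^{O(\ell)}$.

Fix $\eta>0$ and choose the shifts at random. For fixed $y$, a given leaf has a value agreeing with at least $K+\eta T$ hubs with probability at most $2^TQ^{-\eta T}\le Q^{-\eta T/2}$. The probability that this happens at $\eta P$ or more leaves for some $y$ is at most $Q^{T\ell}2^PQ^{-\eta^2TP/2}<1$. So for suitable shifts and small $\eta$,
$$\max\Phi\le\eta+(\alpha'+2\eta)^{k-1}<(1+\epsilon)^{-2}.\tag{3}$$

We bound $U$ from below with consistent local distributions, as is usual for linear programming relaxations. Call $W$ *small* if it contains at most $K$ hubs and at most $\ell$ leaves. Every set with at most $M^a\le Q^{K\ell}$ joint values is small. For small $W$ define a distribution $\nu_W$ as follows. Choose its hubs uniformly. Then choose its leaves independently and uniformly, subject to agreeing with these hubs.

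Removing a leaf from $W$ clearly gives the corresponding marginal. The same holds for a hub $y_i$. The at most $\ell$ values $\langle a_j,y_i\rangle$ are independent and uniform, and this is exactly the law of the $i$th coordinates of the leaves under $\nu_{W\setminus\{y_i\}}$, given the remaining hubs.

Each function in the pool thus has a well-defined expectation. The expectations initially sum to 1, and no step decreases their sum. Hence $U\ge1$. Scaling as in Eq. 2 and using Eq. 3 completes the proof. ■

### 2.2 Arbitrary Algorithms

Let $\kappa$ be the infimum of the numbers $c$ such that, for some $\gamma>0$, satisfiability of fan-in-two circuits with $n$ inputs and depth at most $n^\gamma$ can be decided in time $O(2^{cn})$. NC-SETH implies $\kappa=1$. The statements below also hold for bounded-error randomized algorithms, with $\kappa$ defined accordingly.

#### 2.2.1 A Protocol That Tolerates Faulty Rounds

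An assignment can violate a few potentials at little cost. We therefore need an interactive proof that remains sound when the prover sees many of the challenges in advance. We use standard arithmetization [15, 24], together with the idea of challenging old claims repeatedly, which goes back to Condon et al. [8].

Unfold a circuit $\Gamma$ into a complete binary NAND tree of depth $d$ whose leaves are literals or constants. This increases the depth by a constant factor. Let $\mathbb F$ have $2^f$ elements. For an input $x$, start from the multilinear polynomial on $\mathbb F^d$ that interpolates the leaf values. For $i=d,\dots,1$, apply the first rule below in coordinate $i$, and then the second in each coordinate $i'<i$:
$$P\mapsto1-P|_{z_i=0}\,P|_{z_i=1},\qquad P\mapsto(1-z_{i'})P|_{z_{i'}=0}+z_{i'}P|_{z_{i'}=1}.$$
This gives polynomials $P_R,\dots,P_0$ of total degree at most $2d$, with $R\le d^2$. The last is the constant $P_0=\Gamma(x)$. Each $P_j(z)$ is determined by the values of $P_{j+1}$ at two points, the *children* of $z$. Each $P_R(z)$ is an $\mathbb F_2$-affine function of $x$.

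A *claim at level $j$* is an assertion $P_j(z)=c$. Initially the only claim is $P_0(0)=1$. Claims are never discarded. Round $t=1,\dots,T$ proceeds as follows.

1. For each $j<R$, let $\gamma_{tj}$ be a curve of degree less than $2T$ passing, at fixed parameter values, through the children of the points of all current level-$j$ claims.
2. The prover sends a message $\mu_t$ containing, for each $j<R$, a polynomial $g_{tj}$ of degree at most $4dT$. The honest choice is $P_{j+1}\circ\gamma_{tj}$.
3. A uniform challenge $\rho_t\in\mathbb F$ is drawn. For each $j$, the claim $P_{j+1}(\gamma_{tj}(\rho_t))=g_{tj}(\rho_t)$ is added.

A transcript is *valid* if, in every round, every current claim at a level $j<R$ follows from the values that $g_{tj}$ gives to the children. All points and curves depend only on the challenges. The level-$R$ claims amount to $Tf$ affine equations in $x$ over $\mathbb F_2$, whose linear parts depend only on the challenges. We call these the *final equations*.

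A message $\mu_t$ is *lucky for $x$* if some $g_{tj}$ differs from $P_{j+1}\circ\gamma_{tj}$ but equals it at $\rho_t$. If $x$ and $\mu_t$ are fixed before $\rho_t$ is drawn, this has probability at most
$$4dTR/|\mathbb F|.\tag{4}$$

**Lemma 1** *If $\Gamma(x)=1$, the honest transcript is valid and $x$ satisfies its final equations. If $\Gamma(x)=0$ and a valid transcript has at least $R$ messages that are not lucky for $x$, then $x$ violates a final equation.*

*Proof:* The first statement is immediate. For the second, let $j$ be the largest level that has a false claim. Initially $j=0$, and $j$ never decreases. While $j<R$, validity forces $g_{tj}\ne P_{j+1}\circ\gamma_{tj}$ in every round. So each message that is not lucky creates a false claim at level $j+1$. ■

#### 2.2.2 Revealing the Witness During the Proof

**Theorem 3** *Suppose an algorithm computes the log-likelihood, or the log MPE value, with accuracy $\epsilon$ on all models of arity at most $k$ in time $M^eS^{O(1)}$. Then $e\ge\kappa\alpha$. In particular, $e\ge\alpha$ under NC-SETH.*

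*Proof:* Fix $0<\alpha'<\alpha$, and let $\Gamma$ have $n$ inputs and depth at most $n^{1/30}$. Put $T=\lceil n^{1/10}\rceil$, $f=2T$ and $K=\lceil\alpha'T\rceil$. Then $R=o(T)$, and each message has $O(T^3)$ bits.

Pad the input with unused bits and write it as $x=(x_1,\dots,x_K)$, where $x_i\in\mathbb F^\ell$ and $\ell=\lceil n/(Kf)\rceil$. For distinct $\zeta_1,\dots,\zeta_T\in\mathbb F$, encode it as
$$y_t=\sum_{i=1}^K\zeta_t^{\,i-1}x_i .$$
Any values of any $K$ of the symbols $y_t$ determine exactly one $x$.

Every $\mathbb F_2$-linear form in $x$ can be written as $\sum_i\mathrm{Tr}\langle a_i,x_i\rangle$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. For a challenge sequence $\rho$, let $\Lambda_\rho$ be the matrix whose rows are the $KTf$ vectors $a_i$ arising from the final equations. These equations can be checked from the transcript and the vectors $\Lambda_\rho x_i$.

*The model.* For every $t\le T$ and every prefix $(\rho_1,\dots,\rho_{t-1})$ there is a variable whose value is a pair $(y_t,\mu_t)$. For every full sequence $\rho$ there is a leaf variable. Its value consists of a transcript and vectors $B_1,\dots,B_K$, meant to be the $\Lambda_\rho x_i$.

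A leaf is *admissible* if its transcript is valid and the final equations hold with $B_i$ in place of $\Lambda_\rho x_i$. It *agrees* with its $t$th ancestor $(y_t,\mu_t)$ if its own $t$th message is $\mu_t$ and
$$\Lambda_\rho y_t=\sum_i\zeta_t^{\,i-1}B_i.\tag{5}$$
For each leaf and each $(k-1)$-tuple of its ancestors, a potential takes the value $|\mathbb F|^{-T}T^{-(k-1)}$ if the leaf is admissible and agrees with all of them, and 0 otherwise. Writing $A_\rho$ for the set of agreeing rounds,
$$\Phi=\mathbb E_\rho\big[\mathbf 1_{\text{admissible}}\,(|A_\rho|/T)^{k-1}\big].$$

A leaf has $O(T^5)$ bits, and any other variable has $n/K+O(T^3)$ bits. There are $2^{O(T^2)}$ variables. So the model can be written down in time $2^{o(n)}$, and elimination from the leaves upward gives $\log M\le n/\alpha'+o(n)$.

*The gap.* If $\Gamma$ is satisfiable, the honest assignment has $\Phi=1$. Suppose $\Gamma$ is unsatisfiable, and fix any assignment. Along a random branch, each $K$-set $I\subseteq[T]$ determines an input $x^I$ through the symbols $y_t$, $t\in I$. For $t>\max I$, both $x^I$ and the ancestor's message $\mu_t$ are determined before $\rho_t$. By Eq. 4, the probability that any such $\mu_t$ is lucky for the corresponding $x^I$ is at most
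$$2^T\cdot T\cdot4dTR/2^{2T}=o(1).$$

Consider a branch where this does not happen. Suppose its leaf is admissible and $|A_\rho|\ge K+R$. Let $I$ consist of the first $K$ elements of $A_\rho$. Eq. 5 on $I$ gives $B_i=\Lambda_\rho x_i^I$, so $x^I$ satisfies the final equations. But in the next $R$ rounds of $A_\rho$, the leaf's messages equal those of its ancestors, and so are not lucky for $x^I$. Since $\Gamma(x^I)=0$, this contradicts Lemma 1. Therefore
$$\max\Phi\le\Big(\frac{K+R}T\Big)^{k-1}+o(1)=(\alpha')^{k-1}+o(1).$$

Since $(\alpha')^{k-1}<(1+\epsilon)^{-2}$, an estimate of accuracy $\epsilon$ separates the two cases after the scaling of Eq. 2. This decides satisfiability in time $2^{(e/\alpha'+o(1))n}$. Letting $\alpha'\to\alpha$ gives $\kappa\le e/\alpha$. ■

## 3 Applying the Analysis to Ising Models

The hard models above have large domains. We now turn to *Ising models*, meaning binary variables with arbitrary nonnegative unary and pairwise log-potentials. We assume a *path decomposition of bag size $w$* is given. That is, each variable has an interval of positions in $\{1,\dots,S\}$, the variables of each potential share a position, and no position lies in more than $w$ intervals. Exact inference takes time $2^wS^{O(1)}$. We write $h$ for the binary entropy function.

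### 3.1 Quantized Elimination

Theorem 1 saves about $2\epsilon$ in the exponent. With binary variables we can save more by rounding groups of variables to a covering code, a tool used for satisfiability in [10]. The difficulty is that the members of a group must enter and leave the tables at nearly the same time.

**Theorem 4** *For every fixed $0<\epsilon<1$, the log-likelihood and the log MPE value of an Ising model, given with a path decomposition of bag size $w$, can be computed deterministically with accuracy $\epsilon$ in time $2^{(1-h(\epsilon/16)/4)w}S^{O(1)}$.*

*Proof:* Put $\theta=\epsilon/16$, $\delta=h(\theta)$ and $D=\lceil32/\delta\rceil$. For a large constant $B$, a random choice gives a set of at most $2^{(1-\delta/2)B}$ codewords such that every word in $\{0,1\}^B$ is within distance $\theta B$ of one of them.

*Cells.* Build a balanced search tree on the positions, and assign each interval to the highest node $c$ that it contains. Rank the intervals assigned to $c$ twice, by increasing left endpoint and by decreasing right endpoint. Group $g$ consists of those whose smaller rank lies in $[2^g,2^{g+1})$, so it has at most $2^{g+1}$ members. Split each group into $D$ nearly equal runs in the left order, and also in the right order. A *cell* is the intersection of a left run and a right run.

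Fix a position $t$. Call a group or cell *active* if one of its intervals contains $t$. Let $m_c$ count the intervals assigned to $c$ that contain $t$. Then $\sum_cm_c\le w$, and $m_c>0$ only for the $O(\log S)$ nodes on the search path to $t$.

Suppose $t\le c$; the other case is symmetric. The intervals of $c$ containing $t$ are those of left rank at most $m_c$. Every active group thus has $2^g\le m_c$. There are at most $1+\log m_c$ such groups, of total size at most $4m_c$. Within one group, the members of active cells that do not contain $t$ all lie in a single left run. So at $c$ there are at most $D^2(1+\log m_c)$ active cells, of total size at most
$$(1+4/D)m_c+1+\log m_c.\tag{6}$$

*Rounding.* Let $L_v$ be the sum of $\max\phi_j$ over the potentials containing $v$. A uniform assignment attains each maximum with probability at least $1/4$, so $\sum_vL_v\le8V$.

Sort each cell by decreasing $L_v$. Leave its first $B$ variables alone, cut the rest into consecutive blocks of size $B$, and leave the remainder alone. Let $Q(x)$ round each block to a nearest codeword. The largest $L_v$ in a block is at most the average over the preceding $B$ variables. Hence, for every $x$,
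$$|\Phi(Q(x))-\Phi(x)|\le\theta\sum_vL_v\le\epsilon V/2 .$$
It follows that $V(\Phi\circ Q)$ has accuracy $\epsilon$.

*Elimination.* Treat each block as one variable ranging over the codewords that occur. For the likelihood, weight each codeword by its number of preimages. Give the block the union of its members' intervals, which is an interval. This union contains $t$ only if the cell is active. By Eq. 6, and since each cell has at most $2B$ variables outside blocks, the logarithm of the table size at $t$ is at most
$$(1-\delta/2)(1+4/D)w+(1+2BD^2)\sum_{c:\,m_c>0}(1+\log m_c).$$
The first term is at most $(1-3\delta/8)w$. Each node contributes at most $\delta m_c/8+O_\epsilon(1)$ to the second. The total is at most $(1-\delta/4)w+O_\epsilon(\log S)$. ■

### 3.2 A Matching Lower Bound

We store the witness as $n$ plain bits, and must test it using only $O(\epsilon\log(1/\epsilon))\,n$ further bits at any one position. Two standard tools are needed. The first is the folding of tensor codes, as in [3, 4]. We include a proof of the form we use.

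**Lemma 2** *Fix $m$, let $L$ be large, and let $|\mathbb F|=2^{3L}$. Strings $u$ of $3L^{m+1}$ bits can be encoded as words in $\mathbb F^{(2L)^m}$, with a decoding map $\mathrm{Dec}$ defined on all words, so that the following holds. For every $\mathbb F_2$-linear form $l$ and bit $c$, there is a public-coin protocol with $O(m)$ messages of $O(L^3)$ bits and $2^{O(mL)}$ challenge sequences, which reads one symbol of the word $y$. If $y$ encodes $u$ and $l(u)=c$, the honest prover is always accepted. If $l(\mathrm{Dec}(y))\ne c$, every prover is rejected with probability at least $5^{-m}$. For fixed $l$ and fixed challenges, the position read is fixed, and the decision has a circuit of size $mL^{O(1)}$.*

*Proof:* View $u$ as $(u_1,\dots,u_L)$ with $u_i\in\mathbb F^{L^{m-1}}$. For distinct $\zeta_1,\dots,\zeta_{2L}$, encode each slice $\sum_i\zeta_j^{i-1}u_i$ recursively. To decode, first decode the slices to $v_1,\dots,v_{2L}$. Output the $u$ that matches at least $3L/2$ of them, or 0 if there is none. Such a $u$ is unique.

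Write $l(u)=\mathrm{Tr}\langle a,u\rangle$, with $a=(a_1,\dots,a_L)$. The prover first claims a value of $\langle a,u\rangle$ whose trace is $c$. One step then reduces this claim to a claim on a slice.

The verifier draws $\rho\in\mathbb F$ and puts $a_0=(1,\rho,\rho^2,\dots)$. The prover sends values $B_{ri}$, meant to be $\langle a_r,u_i\rangle$, for $0\le r\le L$ and $1\le i\le L$. The verifier checks that $\sum_iB_{ii}$ is the claimed value. It then draws $j\in[2L]$ and $\tau\in\mathbb F$, and continues with the claim
$$\Big\langle\sum_r\tau^ra_r,\ v_j\Big\rangle=\sum_{r,i}\tau^r\zeta_j^{i-1}B_{ri}.$$
After $m$ steps the claim concerns one symbol and is checked directly.

If a set of slices matches no $u$, some parity check supported on that set gives a nonzero vector. This vector is orthogonal to $a_0$ with probability at most $L^m/|\mathbb F|$. There are $2^{2L}$ sets, so with probability $1-o(1)$ this happens for none of them. Assume so.

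Let $G$ be the set of $j$ such that $\langle a_r,v_j\rangle=\sum_i\zeta_j^{i-1}B_{ri}$ for all $r$. Suppose $|G|\ge3L/2$. The case $r=0$ shows that the slices in $G$ match some $u$, which must be $\mathrm{Dec}(y)$. Then all the $B_{ri}$ are correct. So a false claim that passes the check has $|G|<3L/2$. For $j\notin G$, the new claim is false for all but at most $L$ values of $\tau$. Thus each step rejects a false claim or passes on a false claim with probability at least $1/5$. ■

The second tool is the *assignment tester* [12, 13]. There are a constant $c_0>0$ and a polynomial-time map from circuits $\Delta(u)$ to 3-CNF formulas $F(u,z)$ with the following properties. If $\Delta(u)=1$, some $z$ satisfies $F$. For all $u$ and $z$, the fraction of violated clauses is at least $c_0$ times the relative Hamming distance from $u$ to $\Delta^{-1}(1)$. The distance to the empty set is 1.

**Theorem 5** *There are constants $C,\epsilon_0>0$ such that the following holds for $0<\epsilon<\epsilon_0$. Suppose an algorithm computes the log-likelihood, or the log MPE value, with accuracy $\epsilon$ in time $2^{ew}S^{O(1)}$, on all Ising models given with a path decomposition of bag size $w$. Then $e\ge\kappa-C\epsilon\log(1/\epsilon)$.*

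*Proof:* We may assume $e\le1$. Let $m$ be an absolute constant and $\theta$ a constant multiple of $\epsilon$, both fixed below. Put $J=\lfloor1/(2h(2\theta))\rfloor$, so that $1/J\ge\theta$. Let $\Gamma$ have $n$ inputs and depth at most $n^{1/(3m+3)}$. Pad $n$ to a multiple of $J$, and put $b=n/J$.

Choose a binary $b\times n$ matrix $N$ whose kernel has no nonzero word of weight at most $2\theta n$. Its columns can be chosen greedily in time $2^{O(b)}$, since at most $2^{h(2\theta)n}<2^b$ vectors are excluded at each step.

Let $L$ be least with $3L^{m+1}\ge b+1$. Lemma 2 encodes strings of at most $b+1$ bits using $O(b)$ bits, with padding ignored on decoding. We use Section 2.2.1 with $T=L$ and $f=3L$, so that $R=o(T)$.

*The protocol.* For each $\sigma\in\{0,1\}^b$, consider the following protocol.

1. The prover sends $x\in\{0,1\}^n$. The $T$ rounds are played, and the prover then sends a copy of the whole transcript.
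2. The verifier picks a random sum of the final equations of the copy, say $\langle a,x\rangle=c$. Append the row $a$ to $N$, and split the result into column blocks $N_1,\dots,N_J$ of width $b$.
3. The prover sends encodings of strings $u_1,\dots,u_J$ and $s_1,\dots,s_{J-1}$. Honestly, the $u_t$ are the blocks of $x$ and $s_t=\sum_{i\le t}N_iu_i$. Set $s_0=0$ and $s_J=(\sigma,c)$.
4. The verifier performs one of three tests, chosen uniformly.
   - (a) Check that the copy is valid and matches the original message in a random round.
   - (b) Pick $t\in[J]$, and check a random linear form of the equation $s_t=s_{t-1}+N_tu_t$. The prover states the contribution of each encoded string, and each statement is tested by Lemma 2.
   - (c) Pick $i\in[n]$, and use Lemma 2 to check that bit $i$ of $u=(u_1,\dots,u_J)$ equals $x_i$.

In (b), the form is $v\mapsto\mathrm{Tr}(\tau\langle(1,\rho,\rho^2,\dots),v\rangle)$ for random $\rho,\tau\in\mathbb F$. It is nonzero on a given nonzero vector with probability at least $1/3$.

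If $\Gamma(x)=1$ and $\sigma=Nx$, the honest prover is always accepted. Suppose $\Gamma$ is unsatisfiable. At most one word $x^*$ with $Nx^*=\sigma$ lies within distance $\theta n$ of $x$. If there is none, put $x^*=0$. By Eq. 4, with probability $1-o(1)$ no original message is lucky for $x^*$.

In that event, Lemma 1 leaves two possibilities. Either test (a) rejects with probability at least $1/2$, or $x^*$ violates a final equation. In the second case, $\langle a,x^*\rangle\ne c$ with probability $1/2$. Assume this, and consider the decoded strings.

If they violate one of the $J$ equations, test (b) rejects with probability at least $5^{-m}/(3J)$. Otherwise $Nu=\sigma$ and $\langle a,u\rangle=c$, so $u\ne x^*$. Then $u$ is farther than $\theta n$ from $x$, and test (c) rejects with probability at least $5^{-m}\theta$. Altogether, every prover is rejected with probability $\Omega_m(\theta)$.

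*The model.* The bits of $x$ are variables. Every other message has a separate copy for each sequence of challenges that can precede it. We regard each field element sent in step 3 as a message of its own. Represent each copy by binary variables, using an explicit linear code of constant rate and constant relative distance [17].

For a full challenge sequence, the verifier reads $O(m)$ messages and at most one bit of $x$. Repeat the corresponding variables to make blocks of equal length, up to a factor 2. Let $\Delta$ check that these blocks are repeated codewords whose contents the verifier accepts. Apply the assignment tester to $\Delta$, with fresh auxiliary variables.

Decoding to nearest codewords turns any assignment into a prover. Whenever that prover is rejected, the input of $\Delta$ is at relative distance $\Omega(1/m)$ from every accepted input. Weight the clauses of each tester equally, with total weight the probability of its challenge sequence. If $\Gamma$ is unsatisfiable, every assignment violates clauses of weight at least $c_1\theta$, where $c_1>0$ depends only on $m$.

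Replace each clause by the gadget of [14]. This consists of ten clauses of at most two literals and one new variable. Its optimum is 7 if the original clause holds and 6 otherwise. The weighted indicators of these clauses define an Ising model. It has $\max\Phi=7$ when the honest prover is always accepted, and $\max\Phi\le7-c_1\theta$ when $\Gamma$ is unsatisfiable. With $\theta=30\epsilon/c_1$, accuracy $\epsilon$ separates these cases, using Eq. 2.

*The width.* Take the full challenge sequences as positions. Order them lexicographically by the challenges of steps 1 and 2. Within each such class, put test (a) first, then order by the index $t$ of the block being tested, and then by the remaining challenges.

At any position we need only the bits of $x$, the encodings of $s_{t-1},s_t,u_t$, the short messages on the current branch, and one tester. The last two contribute $O_m(L^{C'})$ variables, for an absolute constant $C'\ge2$. Fix $m=\lceil2C'\rceil$. Then
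$$w\le n+O(b)+o(n),$$
and the model can be constructed in time $2^{o(n)}$.

Trying all $2^b$ values of $\sigma$ decides satisfiability in time $2^{en+O(b)+o(n)}$. Since $b/n=O(\epsilon\log(1/\epsilon))$, the theorem follows. ■

## 4 Results

Table 1 collects the bounds. In each row the exponent is an infimum, and factors polynomial in the input size are ignored.

Table 1: Worst-case exponent of the exact table size needed for accuracy $\epsilon$, with potentials at least 1.

| Models | Methods | Exponent | Lower bound assumes |
|---|---|---|---|
| Arity $k$, any domains | Local derivations | $(1+\epsilon)^{-2/(k-1)}$ | Nothing |
| Arity $k$, any domains | All algorithms | $(1+\epsilon)^{-2/(k-1)}$ | NC-SETH |
| Ising, path decomposition, small $\epsilon$ | All algorithms | $1-\Theta(\epsilon\log(1/\epsilon))$ | NC-SETH |

For pairwise models at the 1% accuracy used in [26], the exponent is about $0.980$. Reducing tables from $M$ to $\sqrt M$ on every model requires $\epsilon\ge2^{(k-1)/2}-1$, which is about 41% for pairwise models. Larger speedups at small error must therefore come from properties of the particular models, beyond their width.

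Our hard instances have unbounded degree and strong interactions, so they do not rule out such speedups on grids or with bounded potentials. For Ising models with a general elimination order, Theorems 1 and 5 place the saving between $\Omega(\epsilon)$ and, under NC-SETH, $O(\epsilon\log(1/\epsilon))$. We have not closed this gap.
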